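# On the Size of Binary Networks which Simulate Fixed-Point Simple Recurrent Networks in Real Time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A *simple recurrent network* (SRN) processes a sequence with one hidden layer, which is updated once per symbol [3]. Moriya and Nishino studied SRN's whose gates have finitely many output values [9]. They gave two constructions. The first turns such a network into a finite automaton with output, and the second turns an automaton into a network whose gates output only 0 and 1. Together, these remove the precision of a network without slowing it down. If the network has $n$ hidden gates of $b$ bits each, the construction passes through $2^{bn}$ states. We ask how large the binary network really has to be. We treat fixed-point gates, that is, saturated-linear gates rounded to $2^b$ equally spaced values. Weights are arbitrary real numbers, and the inputs and outputs of a network are vectors of bits.

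The second construction of [9] can be replaced by more economical ones [1, 5, 6], but these still use a power of the number of states. A much better method is the well-known thermometer code, which replaces each gate by $2^b-1$ binary gates. Obradović and Parberry simulated multi-valued gates by binary gates with a constant slowdown, at a cost polynomial in the number of values [12]. A cost polynomial in $b$ follows from threshold circuits for arithmetic, as in the work of Maass [8] and of Vardi and Shamir [15]. Those simulations multiply the depth, so that a recurrent network would need several steps per symbol. We know of no earlier simulation which is polynomial in $b$ and in the size of the network and takes one step per symbol.

On the other hand, Kane and Williams proved a lower bound of $\Omega(n^{3/2}/\log^3 n)$ gates for depth-two threshold circuits by random restrictions [7], and Mukherjee and Basu applied the method to ReLU gates [10]. We use their method, but our hard function must itself be computed by one small layer of fixed-point gates. It is also known that finite-precision arithmetic can add nonlinearity to a recurrence [11]. Our lower bound measures how many gates this nonlinearity is worth.

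Our first result, in Section 3, is that the thermometer code is optimal at low precision. For large $s$ and $8\le 2^b\le\sqrt s/\log^2 s$, we construct a $b$-bit SRN of size $s$ for which every equivalent binary SRN has size $\Omega(s2^b)$. The bound also holds against unrounded saturated-linear and ReLU networks of unlimited precision. Thus the finite-range assumption of [9], which limits what a network can recognize, can also make it polynomially smaller. As in Sections 2.1 and 3 of [9], every vector of bits is an input symbol. We do not claim this bound for one-hot inputs.

Our second result, in Section 4, is that the exponential dependence on $b$ disappears at high precision. For every integer $T\ge1$, every $b$-bit SRN of size $s$ has an equivalent binary SRN of size $s^{O(T)}b^{1+1/T}$. The simulation is exact, works for inputs of every length, and takes one step per symbol.

In Section 5 we combine these results. The worst-case size is $\Theta(s2^b)$ in the first range, and it is $(sb)^{1+o(1)}$ when $5\le s\le b^{o(1)}$. Between these ranges our bounds do not match.

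## 2 Preliminaries

Logarithms have base 2, and $[\,\cdot\,]$ is 1 if the enclosed condition holds and 0 otherwise. A *form* is an affine function. An *integer form* has integer coefficients. We count the constant term among the coefficients. A *threshold function* is a function $[\rho\ge0]$, where $\rho$ is a form in Boolean variables. All implied constants are absolute.

### 2.1 Simple Recurrent Networks

Let $p=2^b$. We rescale the value set $\{0,\frac1{p-1},\dots,1\}$ to $\{0,\dots,p-1\}$, so that a gate computes

$$G(z)=\min\{p-1,\max\{0,\lfloor z\rfloor\}\}.$$

**Definition 2.1** *A $b$-bit SRN has $r\ge1$ input gates, $n\ge1$ hidden gates, $n$ context gates and $l\ge1$ output gates. It is given by real matrices $W,V,U$, real vectors $\theta,\theta'$ and an initial output $h(0)=A\in\{0,\dots,p-1\}^n$. On inputs $x(1),x(2),\ldots\in\{0,1\}^r$ it computes, coordinatewise,*

$$z(t)=Wh(t-1)+Vx(t)+\theta,\qquad h(t)=G(z(t)),\qquad o(t)=[Uh(t)+\theta'\ge0].$$

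*Its size is $r+2n+l$. A binary SRN is a 1-bit SRN. Two networks are equivalent if they produce the same outputs $o(1),o(2),\ldots$ on every input sequence.*

The gates of [9] have no biases, but one more hidden gate which keeps itself saturated can supply them. Adding $1/2$ to a bias gives rounding to the nearest value. Since a gate meets only finitely many arguments, the treatment of ties does not matter.

### 2.2 Piecewise Linear Networks

**Definition 2.2** *A piecewise linear SRN is defined as above, except that $A$ is any real vector and each hidden gate has its own function $\mathbf R\to\mathbf R$. For each gate, $\mathbf R$ is partitioned into finitely many intervals on which this function is affine. A boundary between two adjacent intervals is a break. The number of breaks of the network is the total over its hidden gates.*

Continuity is not required. A binary or ReLU gate has one break, an unrounded saturated-linear gate has two, and a $b$-bit gate has $p-1$.

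We use two known facts. The first is due to Alon, Frankl and Rödl [2]. The second is the standard bound on the cells of a hyperplane arrangement.

**Lemma 2.1** *For every sufficiently large $P$, there is a matrix $M\in\{0,1\}^{P\times P}$ such that every real matrix which is positive at the ones of $M$ and negative at its zeros has rank at least $P/32$.*

**Lemma 2.2** *For forms $f_1,\dots,f_P$ on $\mathbf R^m$, the vector $([f_j\ge0])_{j\le P}$ takes at most $(P+1)^m$ values.*

## 3 Constructing Hard Networks

In this section, $p\ge8$, $a=p/8$ and $P=2^d$.

### 3.1 Random subcubes

Take $d$ blocks of input gates, where block $i$ has $r_i=a^2i^3$ gates. There are at most $a^2d^4$ gates in all. Choose a uniformly random input $x$ and, independently, a uniformly random gate in each block. Let $Q$ be the subcube of the $P$ inputs which agree with $x$ outside the chosen gates.

The next lemma is a version of the restriction lemma of [7]. The unequal block sizes save a factor of $d$.

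**Lemma 3.1** *A threshold function $g$ is nonconstant on $Q$ with probability at most $3/a$.*

*Proof.* Complementing a variable does not change the distribution of $Q$, so we may assume that $g$ is nondecreasing. Let $x^{(i)}$ be the vertex of $Q$ whose free variables are 1 in the first $i$ blocks and 0 in the others. The probability in question is

$$\mathbf E\big(g(x^{(d)})-g(x^{(0)})\big)=\sum_{i=1}^d\mathbf E\big(g(x^{(i)})-g(x^{(i-1)})\big).$$

In the $i$th term, fix all random choices outside block $i$. Then $g$ becomes a function $g'$ of the variables $x_j$ of this block, and the term equals

$$\frac1{r_i}\sum_j\mathbf E\big(g'|_{x_j=1}-g'|_{x_j=0}\big)=\frac1{r_i}\,\mathbf E\Big((2g'-1)\sum_j(2x_j-1)\Big).$$

By the Cauchy–Schwarz inequality this is at most $r_i^{-1/2}$. Finally, $\sum_i i^{-3/2}<3$. ∎

Let $s_i$ be the number of ones in block $i$. Put

$$Z=Z_0+\sum_{i=1}^d2^{d-i}s_i,$$

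where the integer $Z_0$ is chosen so that $|\mathbf EZ-(p+1)P/2|\le1/2$. On $Q$, the form $Z$ takes $P$ consecutive integer values. Hence $Z\bmod P$ takes every value exactly once. We call $Q$ *good* if $P\le Z<pP$ at all of its vertices.

**Lemma 3.2** *$Q$ is good with probability at least $7/8$. Put $\gamma(\alpha)=G((Z-\alpha)/P)$. On a good subcube, for integers $0\le\alpha\le\alpha'\le P$,*

$$\gamma(\alpha)-\gamma(\alpha')=[\alpha\le Z\bmod P<\alpha'].\tag{1}$$

*Proof.* The variance of $Z/P$ is $\frac{a^2}4\sum_i i^34^{-i}<a^2/2$. By Chebyshev's inequality, $|Z(x)-\mathbf EZ|<2aP$ with probability at least $7/8$. In that case every vertex of $Q$ satisfies

$$|Z-(p+1)P/2|<(2a+1)P\le(p-1)P/2,$$

so $Q$ is good. On a good subcube we have $0\le(Z-\alpha)/P<p$, and therefore $\gamma(\alpha)=\lfloor Z/P\rfloor-[Z\bmod P<\alpha]$. This gives (1). ∎

Consider a piecewise linear SRN with $R$ breaks, and fix the contents of its context unit. A break *cuts* $Q$ if the argument of its gate lies below the break at one vertex of $Q$ and above it at another. Lying above a given break is a threshold function of the input. So, by Lemma 3.1,

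$$\mathbf E(\text{number of breaks which cut }Q)\le3R/a.\tag{2}$$

As observed in [10] for ReLU gates, a gate with no cutting break is affine on $Q$.

### 3.2 A network with many outputs

Let $M$ be the matrix of Lemma 2.1, with indices $0,\dots,P-1$. We construct a $b$-bit SRN as follows.

1. The input unit consists of the $d$ blocks.
2. The hidden gates compute $\gamma(0),\dots,\gamma(P)$.
3. For $0\le k<P$, the $k$th output gate computes $\big[\sum_\alpha M_{k\alpha}(\gamma(\alpha)-\gamma(\alpha+1))\ge1\big]$.

**Theorem 3.1** *Let $s$ be sufficiently large and $8\le2^b\le\sqrt s/\log^2s$. There is a $b$-bit SRN of size at most $s$ such that every equivalent piecewise linear SRN has $\Omega(s2^b)$ breaks.*

*Proof.* Let $P$ be the largest power of two not exceeding $s/8$. The network above has size at most $a^2d^4+3P+2\le s/64+3s/8+2\le s$.

Consider the first step of an equivalent network with $R$ breaks. By (2), Markov's inequality and Lemma 3.2, some good $Q$ is cut by at most $6R/a$ breaks. On this $Q$, the hidden outputs and the constants span a space of functions of dimension at most $6R/a+d+1$. The arguments of all output gates lie in this space. After adding a small positive constant to them, we may assume that they do not vanish on $Q$.

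By (1), the $k$th output on $Q$ is $M_{k,\,Z\bmod P}$. Lemma 2.1 gives $6R/a+d+1\ge P/32$. Hence $R=\Omega(aP)=\Omega(s2^b)$. ∎

### 3.3 An explicit network with one output

The matrix $M$ is not explicit. By using the context unit, we obtain an explicit network which recognizes a language. Let $n$ be a power of two and $P=np$.

1. The input unit consists of the $d$ blocks and $b$ loading gates.
2. Hidden gates $\tau_0,\dots,\tau_{n-1}$ form a shift register. Gate $\tau_0$ receives the number written in binary on the loading gates, and $\tau_c$ copies the previous value of $\tau_{c-1}$.
3. For $0\le c<n$, two hidden gates compute $\gamma(cp)$ and $\gamma(cp+\tau_c)$, where $\tau_c$ is read from the context unit.
4. The output gate computes $\big[\sum_c(\gamma(cp)-\gamma(cp+\tau_c))\ge1\big]$. The initial output is zero.

**Theorem 3.2** *Let $n$ be a sufficiently large power of two and $8\le2^b\le\sqrt n/\log^2n$. The network above has size at most $7n$, and every equivalent piecewise linear SRN has $\Omega(n2^b\,b/\log n)$ breaks.*

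*Proof.* Since $d\le2\log n$, the blocks have at most $n/4$ gates. The size is therefore at most $n/4+b+6n+1\le7n$.

Let an equivalent network have $R$ breaks. We may assume $R<P$, since otherwise the bound holds. For each $\tau\in\{0,\dots,p-1\}^n$, fix a word which loads $\tau$ into the register. Follow it by one symbol from $Q$, with the loading gates set to 0. If $Q$ is good, then by (1) the last output is 1 exactly when

$$Z\bmod P\in\bigcup_c\,\{cp,\dots,cp+\tau_c-1\}.$$

Thus distinct vectors $\tau$ give distinct functions on $Q$.

Put $K=\lfloor12R/a\rfloor$. For random $\tau$ and $Q$, inequality (2) shows that more than $K$ breaks cut $Q$ with probability at most $1/4$. So we can fix a good $Q$ which is cut by at most $K$ breaks for at least $p^n/2$ vectors $\tau$. We count the functions which can arise for these $\tau$.

First list the cutting breaks, each with the number of vertices below it. There are at most $(RP+1)^K$ lists. The context only adds a constant to the argument of a gate, so the number of vertices below a break determines which vertices they are. Hence, for each gate with a cutting break, the list determines the interval containing its argument at every vertex.

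Given the list, the argument of the output gate at each vertex is a known affine function of at most $K+d+1$ real numbers. These are the constants contributed by the context to the gates with cutting breaks, and the $d+1$ coefficients of the joint affine contribution of the other gates. By Lemma 2.2,

$$p^n/2\le(RP+1)^K(P+1)^{K+d+1}\le P^{2(2K+d+1)}.$$

So $nb-1\le2d(2K+d+1)$, which gives $K=\Omega(nb/\log n)$. Finally, $R\ge aK/12$. ∎

## 4 Constructing Binary Networks

Throughout this section, $\mathcal E$ is a $b$-bit SRN of size $s$, in the notation of Definition 2.1. We extend its run to times $t\le0$ by $h(t)=A$ and $x(t)=0$, keeping the formula for $z(t)$. The coefficients of all forms and linear combinations below are independent of the time and of the input sequence.

### 4.1 Stored bits

A bit need not be the output of a gate. The next step can use it as long as it is a linear combination of such outputs.

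**Definition 4.1** *A list of bits $\beta(t)$, with $\beta(0)$ independent of the input, is a list of stored bits for $\mathcal E$ if the following hold for all $t\ge0$.*

1. *$h(t)$ is an affine function of $\beta(t)$.*
2. *Each bit of $\beta(t+1)$ is a linear combination of threshold functions of $\beta(t)$ and $x(t+1)$. The number of these functions is the cost of the bit.*

**Lemma 4.1** *If $\mathcal E$ has stored bits of total cost $m$, then it is equivalent to a binary SRN with $m+1$ hidden gates.*

*Proof.* Take one hidden gate for each threshold function, with initial output 0. Take one more gate, with initial output 1, which outputs 0 at all later times. Add this gate to the linear combination for each stored bit, with the value of that bit at time 0 as its coefficient. Substitute the resulting combinations for $\beta(t)$ in the threshold functions to obtain the weights of the hidden gates. By induction on $t$, these combinations of the hidden outputs equal $\beta(t)$ for all $t\ge0$. By condition 1, the outputs of $\mathcal E$ are then threshold functions of the hidden outputs. ∎

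### 4.2 Rounding and saturation in one step

A digit of $G(z)$ depends on two tests, one for rounding and one for saturation. We must multiply their results without using a second layer. An *equality test* is the indicator of a finite system of equations $v_j=0$, where the $v_j$ are integer forms. The next two lemmas are quantitative variants of results of Hansen and Podolskii on exact threshold functions [4].

**Lemma 4.2** *The product of an equality test and a threshold function is a difference of two threshold functions.*

*Proof.* For an integer $\Lambda$ larger than all values $|v_j|$, the system is equivalent to $v=0$, where $v=\sum_j\Lambda^jv_j$. For $\Lambda'>\max|\rho|$, we have $[v=0][\rho\ge0]=[\Lambda'v+\rho\ge0]-[v\ge1]$. ∎

For an integer form $y$, reduce its coefficients modulo $p$, and let $\|y\|$ be the total number of ones in the binary expansions of the residues.

**Lemma 4.3** *For an integer form $y$ and a real form $\rho$, the product $[0\le y<p]\,[0\le\rho<1]$ is a linear combination of at most $8\|y\|+4$ threshold functions.*

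*Proof.* By Lemma 4.2, it suffices to write $[0\le y<p]$ as a linear combination of at most $2\|y\|+1$ equality tests. For $0\le e\le b$, obtain $y_e$ from $y$ by replacing each coefficient $c$ with $\lfloor c/2^e\rfloor$, and put $I_e(v)=[0\le v<2^{b-e}]$. Then $I_0(y_0)=[0\le y<p]$, while $I_b(y_b)=[y_b=0]$ is an equality test.

For $e<b$, we have $I_{e+1}(y_{e+1})=I_e(2y_{e+1})$. The difference $y_e-2y_{e+1}$ is the sum of those variables, possibly including the constant 1, whose coefficient modulo $p$ has digit $e$ equal to 1. Add them to $2y_{e+1}$ one at a time. Each addition of a variable $x$ to an integer form $v$ contributes two equality tests, because

$$I_e(v+x)-I_e(v)=[x=1,\ v=-1]-[x=1,\ v=2^{b-e}-1].$$

There are $\|y\|$ additions over all $e$. ∎

This already gives a polynomial bound.

**Theorem 4.1** *Every $b$-bit SRN of size $s$ is equivalent to a binary SRN of size $O(s^3b^4)$.*

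*Proof.* Store the $nb$ binary digits of $h(t)$. A coordinate $z$ of $z(t+1)$ is a form in $N=nb+r\le sb$ bits. For $0\le e<b$, write $z/2^e=2v+\rho$, where $v$ is an integer form and the coefficients of $\rho$ lie in $[0,2)$. Then $0\le\rho<2N+2$.

Digit $e$ of $\lfloor z\rfloor$ is 1 exactly when $\lfloor\rho\rfloor=2m+1$ for some $m$. In that case $\lfloor z/2^{e+1}\rfloor=v+m$. Since $2^{e+1}$ divides $p$, digit $e$ of $G(z)$ equals

$$[z\ge p]+\sum_{m=0}^N\,[0\le2^{e+1}(v+m)<p]\,[0\le\rho-2m-1<1].$$

By Lemma 4.3, each of the $nb$ digits has cost $O(N^2b)$. Now apply Lemma 4.1. ∎

### 4.3 Computing digits with delay

Digits are much cheaper if we can wait for them. The following is the usual trade-off between depth and size for parity [14], arranged as a pipeline.

**Lemma 4.4** *Let $Y(t)$ be a form in $N\ge1$ stored bits, whose values at the previous $T$ times are also stored. Any fixed binary digit of $\lfloor Y(t-T)\rfloor$ can be stored at time $t$ for an additional cost of $O(T^2N^{1/T})$.*

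*Proof.* For digit $e$, write $Y/2^e=2v+\rho$ as in the preceding proof. We need the parity of $\lfloor\rho\rfloor$. Let $K$ be the least positive even integer with $K^T\ge2N+2$, so that $K=O(N^{1/T})$. Write $\lfloor\rho\rfloor=\sum_{j=1}^Td_jK^{T-j}$ with $0\le d_j<K$. For $1\le c<K$,

$$[d_j\ge c]=\Big[\rho-\sum_{i<j}d_iK^{T-i}\ge cK^{T-j}\Big].$$

Compute these $K-1$ bits $j$ steps after the time at which $Y$ is evaluated, and copy the earlier ones forward. Each has cost 1, since $d_i=\sum_c[d_i\ge c]$. At step $T$ the required parity is $\sum_c(-1)^{c+1}[d_T\ge c]$. ∎

### 4.4 Carries

Fix $T\ge1$, and put $L=2T+2$ and $\lambda=\lceil\log(2nb)\rceil$. We shall represent $h(t)$ through the digits of $h(t-L)$ and a few small corrections, so that there is time to apply Lemma 4.4. Postponing normalization in this way is familiar from carry-save arithmetic, and unrolling a loop in order to pipeline it is familiar from signal processing [13].

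For $t\ge1$, put $\sigma_i(t)=[0\le z_i(t)<p]$, $\sigma_i^+(t)=[z_i(t)\ge p]$ and $\iota(t)=0$. For $t\le0$, put $\sigma_i(t)=\sigma_i^+(t)=0$ and $\iota(t)=1$. At all times,

$$h_i=\sigma_i\lfloor z_i\rfloor+(p-1)\sigma_i^++A_i\iota.\tag{3}$$

Let $\xi(u)$ be the list of the $nb$ binary digits of $h(u)$. The next definition refers to integers $\kappa_{k,i}(u)$, called *carries*, which we construct immediately afterwards.

**Definition 4.2** *For a time $u$ and a list of bits $X$, the list $\Pi_0(u;X)$ consists of 1 and the entries of $X$. For $1\le k\le L$, the list $\Pi_k(u;X)$ has entries of three types:*

1. *the products $fg$, where $f$ is one of $1,\sigma_1(u+k),\dots,\sigma_n(u+k)$, and $g$ is an entry of $\Pi_{k-1}(u;X)$ or of $x(u+k)$;*
2. *$\iota(u+k)$ and $\sigma_i^+(u+k)$ for $1\le i\le n$;*
3. *$\kappa_{k,i}(u)$ for $1\le i\le n$.*

A *monomial* of $\Pi_k$ is one of the $(n+1)^k$ products obtained by choosing a factor $f$ for each of the times $u+1,\dots,u+k$. The list $\Pi_k(u;\emptyset)$ has $s^{O(k)}$ entries and contains all monomials. The other entries of $\Pi_k(u;X)$ are the products of a monomial and an entry of $X$.

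By induction on $k$, we construct the carries and a list $\eta(u)$ of bits which depend only on $\xi(u)$, so that

$$h_i(u+k)\text{ is an integer combination of }\Pi_k(u;\xi(u),\eta(u)).\tag{4}$$

For $k=0$ this holds with $\eta(u)$ empty, and enlarging $\eta(u)$ preserves it. For $k\ge1$ and each $i$, we proceed as follows.

1. By (4) for $k-1$, write $z_i(u+k)$ as a real combination of $\Pi_{k-1}(u;\xi(u),\eta(u))$ and $x(u+k)$. Split every coefficient into its integer part and its fractional part. Let $J$ be the combination formed with the integer parts.
2. For each monomial $\pi$ of $\Pi_{k-1}$, the fractional parts of the coefficients of the entries $\pi\xi_j(u)$ define a linear form $F_\pi$, with $0\le F_\pi(\xi(u))<nb$. Append the $\lambda$ binary digits of $\lfloor F_\pi(\xi(u))\rfloor$ to $\eta(u)$.
3. Put
$$y_{k,i}(u)=J+\sum_\pi\pi\lfloor F_\pi(\xi(u))\rfloor,\qquad \kappa_{k,i}(u)=\sigma_i(u+k)\big(\lfloor z_i(u+k)\rfloor-y_{k,i}(u)\big).$$

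With the enlarged list $\eta(u)$, the number $y_{k,i}(u)$ is an integer combination of $\Pi_{k-1}(u;\xi(u),\eta(u))$ and $x(u+k)$. By (3), at time $u+k$ we have

$$h_i=\sigma_i\,y_{k,i}(u)+\kappa_{k,i}(u)+(p-1)\sigma_i^++A_i\iota.\tag{5}$$

This proves (4) for $k$. The final list $\eta(u)$ has $s^{O(T)}\lambda$ entries.

**Lemma 4.5** *There is an integer $D\ge1$ with $D\le s^{O(T)}\lambda$ such that every carry lies in $\{0,\dots,D\}$.*

*Proof.* Let $S_k$ be the sum of the entries of $\Pi_k(u;\eta(u))$. Suppose that the carries with index less than $k$ are nonnegative, so that $S_{k-1}\ge1$. The difference $z_i(u+k)-y_{k,i}(u)$ has two parts. One is $\sum_\pi\pi(F_\pi-\lfloor F_\pi\rfloor)$. The other is a combination of $\Pi_{k-1}(u;\eta(u))$ and $x(u+k)$ with coefficients in $[0,1)$. Hence $0\le\kappa_{k,i}(u)\le2S_{k-1}+r$, and

$$S_k\le(n+1)(S_{k-1}+r+1)+n(2S_{k-1}+r)\le s^{O(1)}S_{k-1}.$$

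The lemma follows from $S_0\le s^{O(T)}\lambda$ and $k\le L$. ∎

The carries were defined one after another. The next lemma shows that moving the starting time from $u$ to $u+1$ is nevertheless a linear operation, and so takes no time. Let $X(u)$ be the concatenation of $\xi(u),\eta(u),\xi(u+1),\eta(u+1)$.

**Lemma 4.6** *For $0\le k<L$, every entry of $\Pi_k(u+1;\xi(u+1),\eta(u+1))$ is an integer combination of $\Pi_{k+1}(u;X(u))$.*

*Proof.* For $k=0$, the first list is contained in the second. Let $k\ge1$, and note that both lists end at time $u+k+1$. For entries of type 1, apply the induction hypothesis to $g$, unless $g$ is an input bit, and multiply by $f$. Entries of type 2 occur in both lists. For type 3, equation (5) gives

$$\kappa_{k,i}(u+1)=h_i-\sigma_i\,y_{k,i}(u+1)-(p-1)\sigma_i^+-A_i\iota$$

at time $u+k+1$. The term $h_i$ is covered by (4), with starting time $u$ and index $k+1$. The other terms are integer combinations of the entries of types 1 and 2 just treated. ∎

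### 4.5 Constructing the binary network

We first prepare for Lemma 4.3. By Lemma 4.6, $y_{L,i}(u+1)$ is an integer combination of $\Pi_L(u;X(u))$ and $x(u+L+1)$. The part which involves $\xi(u)$ or $\xi(u+1)$ has the shape

$$\sum_\pi\pi\,Y_{i,\pi}(\xi(u),\xi(u+1)),\tag{6}$$

where $\pi$ runs over the monomials of $\Pi_L$ and each $Y_{i,\pi}$ is a linear form with integer coefficients. Write $Y_{i,\pi}=pY'_{i,\pi}+Y''_{i,\pi}$, where $Y'_{i,\pi}$ is an integer form and the coefficients of $Y''_{i,\pi}$ lie in $\{0,\dots,p-1\}$. The value of $Y''_{i,\pi}$ is less than $2nbp$, so it has $b+\lambda$ binary digits. Let $\zeta(u)$ be the list of these digits for all $i$ and $\pi$. It has $s^{O(T)}b$ entries.

At time $t$, with $u=t-L$, we store the following bits.

1. The bits $[g=c]$, for every entry $g$ of $\Pi_L(u;X(u),\zeta(u))$ and $1\le c\le D$.
2. The list $\xi(t-T)$, with the auxiliary bits of Lemma 4.4.
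3. The lists $\eta(t-2T)$ and $\zeta(t-2T-1)$, with the auxiliary bits of Lemma 4.4.
4. Copies of the bits in items 1–3 from the previous $L$ times.

**Theorem 4.2** *There is a constant $C$ such that, for every integer $T\ge1$, every $b$-bit SRN of size $s$ is equivalent to a binary SRN of size at most $s^{CT}b^{1+1/T}$.*

*Proof.* We check Definition 4.1 and bound the cost. At time 0, the listed bits depend only on the run at times $t\le0$, so they are independent of the input.

Item 1 has $N\le s^{O(T)}b\lambda$ bits. By Lemma 4.5, each entry $g$ equals $\sum_{c=1}^Dc\,[g=c]$. For an entry which is a product of bits, we use $g=[g=1]$ instead. By (4), $h(t)$ is a linear function of item 1, and so $z(t+1)$ is affine in the stored bits and $x(t+1)$.

Item 2 consists of digits of forms in item 1, delayed by $T$ steps. Item 3 consists of digits of the integer parts of forms in item 2 and its copy from the previous time, delayed by another $T$ steps. There are $s^{O(T)}b$ such digits. Each copy in item 4 has cost 1. By Lemma 4.4, items 2–4 have total cost at most $s^{O(T)}b^{1+1/T}\lambda$. Since $u+2=t-2T$, these items contain all of $X(u+1)$ and $\zeta(u+1)$ at time $t$.

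It remains to compute item 1 at time $t+1$. We consider the three types of entries of $\Pi_L(u+1;X(u+1),\zeta(u+1))$.

*Type 1.* The entry is $fg\omega$. Here $f$ is 1 or some $\sigma_i(t+1)$, the factor $g$ is an entry of $\Pi_{L-1}(u+1;\emptyset)$ or of $x(t+1)$, and $\omega$ is 1 or a bit of $X(u+1)$ or $\zeta(u+1)$. For $c\ge1$,

$$[fg\omega=c]=f\cdot[g=c,\ \omega=1].$$

By Lemma 4.6, the last factor is an equality test in the stored bits and $x(t+1)$. Also, $\sigma_i=[z_i\ge0]-[z_i\ge p]$ at time $t+1$. By Lemma 4.2 the cost is at most 4.

*Type 2.* We have $\iota(t+1)=0$, and $\sigma_i^+(t+1)$ is a threshold function.

*Type 3.* Write $y=y_{L,i}(u+1)$. For $c\ge1$,

$$[\kappa_{L,i}(u+1)=c]=[0\le y+c<p]\,[0\le z_i(t+1)-y-c<1].$$

Express $y+c$ in the stored bits and $x(t+1)$, replacing each $Y''_{i,\pi}$ in (6) by its expansion in the digits $\zeta(u)$. We bound $\|y+c\|$ for this expression.

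- Products of a monomial and a bit of $\xi(u)$ or $\xi(u+1)$ now have coefficients divisible by $p$. They contribute nothing.
- Products of a monomial and a bit of $\zeta(u)$ have coefficients which are zero or powers of two. They contribute at most $s^{O(T)}b$.
- The other terms come from $x(t+1)$ and from the $s^{O(T)}\lambda$ entries of $\Pi_L(u;\eta(u),\eta(u+1))$. They involve $s^{O(T)}\lambda D$ bits. Each of these, and the constant term, contributes at most $b$.

Thus $\|y+c\|\le s^{O(T)}b\lambda^2$. By Lemma 4.3, the $nD$ bits of type 3 have total cost at most $s^{O(T)}b\lambda^3$.

The whole cost is at most $s^{O(T)}b^{1+1/T}\lambda^3$. Since $\log(2b)=O(Tb^{1/(3T)})$, this is at most $s^{O(T)}b^{1+2/T}$. Replace $T$ by $2T$ and apply Lemma 4.1. ∎

## 5 The Size of Binary Networks

**Definition 5.1** *$B(s,b)$ is the least number such that every $b$-bit SRN of size at most $s$ has an equivalent binary SRN of size at most $B(s,b)$.*

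The constructions of Sections 3 and 4 give the following theorem.

**Theorem 5.1**

1. *If $s$ is sufficiently large and $8\le2^b\le\sqrt s/\log^2s$, then $B(s,b)=\Theta(s2^b)$.*
2. *For all integers $s\ge5$ and $b,T\ge1$,*
$$\lfloor s/5\rfloor\,b\le B(s,b)\le s^{CT}b^{1+1/T}.$$
*In particular, $B(s,b)=(sb)^{1+o(1)}$ when $b\to\infty$ and $\log s=o(\log b)$.*

*Proof.* In part 1, the upper bound is the thermometer code $G(z)=\sum_{j=1}^{p-1}[z\ge j]$. The lower bound is Theorem 3.1, since a binary gate has one break.

In part 2, the upper bound is Theorem 4.2. For the lower bound we count states, as in [9]. Take $n=\lfloor s/5\rfloor$ counters

$$h_i(t)=G\big(h_i(t-1)+x_i(t)-x_i'(t)\big)$$

with outputs $[h_i(t)\ge1]$. This network has size $5n$. All $2^{bn}$ contexts are reachable. Any two of them are distinguished by the zero input followed by repeated decrements. An equivalent binary SRN therefore has at least $bn$ hidden gates. For the last statement, take $T=\lceil\sqrt{\log b/\log s}\,\rceil$. ∎

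Part 1 remains true when the binary gates of the simulating network are replaced by unrounded saturated-linear gates. Such a gate has two breaks, and with rescaled weights it imitates a binary gate on any finite set of arguments.

## 6 Conclusion

We have measured the cost of replacing the fixed-point gates of an SRN by binary gates, keeping one step per symbol. For large $s$ and $8\le2^b\le\sqrt s/\log^2s$, with all input vectors allowed, a gate is worth $\Theta(2^b)$ binary gates in the worst case, and unrounded saturated-linear gates do no better. For $5\le s\le b^{o(1)}$, it is worth only $b^{1+o(1)}$ binary gates, so the lower bound obtained by counting states is nearly attained.

We have not determined $B(s,b)$ between these ranges. The proof of Theorem 3.1 uses only inputs on which no gate saturates, so it is unaffected if the gates are given more bits. Hence $B(s,b)=\Omega(s^{3/2}/\log^2s+sb)$ for all larger $b$, while Theorem 4.1 gives $O(s^3b^4)$. It also remains open whether the thermometer code is optimal at low precision when the input alphabet is fixed.
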